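# On the exact simulation of derivative-based minimization algorithms by finite differences

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure is given that makes any deterministic gradient algorithm derivative-free without a new convergence analysis. Suppose that the derivatives of $f:\mathbb R^n\to\mathbb R$ of orders $1,\dots,m$, where $m\ge2$, are Lipschitz continuous with a known constant, and that exact values of $f$ are available. Let $\varepsilon>0$. The algorithm may request the value and gradient at any finite or infinite sequence of nonstationary points. Using function values only, the procedure returns the exact values and gradients of a single function $\tilde f$, whose $m$th derivative is Lipschitz continuous and which satisfies

$$\|D^j(\tilde f-f)(x)\|\le\varepsilon\,\min(1,\|\nabla f(x)\|)^{m+1-j},\qquad 0\le j\le m,\quad x\in\mathbb R^n .$$

For $\varepsilon<1$, the two functions have the same stationary points and the same derivatives up to order $m$ there. Global and superlinear convergence theorems whose hypotheses survive such a perturbation therefore carry over.

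The first $k$ requests cost at most $(n+1+\varepsilon)k$ function values, plus a term that can be made to grow arbitrarily slowly as the gradients tend to zero. For deterministic procedures, $n+1$ cannot be lowered and the additional term cannot be removed. The result extends to requests for higher derivatives. For $m=2$ the gradient procedure is explicit and tolerates small errors in the values. For general $m$ it comes from a compactness argument, and no bound on its difference intervals or its arithmetic is obtained.

**Keywords:** derivative-free, minimization, finite differences, Q-superlinear convergence, Whitney extension.

## 1. Introduction

Ting [12] asked whether the trust-region algorithms of Powell [10] keep their global and superlinear convergence when gradients are replaced by forward differences. The two conditions on the difference interval $h^k$ proposed in [12] imply, for successive distinct iterates,

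$$\|h^k\|\le \text{const}\cdot\min\big(\|x^k-x^{k-1}\|^2,\ \|x^{k+1}-x^k\|^2\big).\tag{1.1}$$

The analysis there uses the second of these bounds. It cannot be arranged in advance, because $x^{k+1}$ is computed from $h^k$.

The difficulty is real. For $f(x)=x^2/2$, a forward difference reports the slope $x+h/2$ at $x$. Suppose the algorithm next obtains the value at $x+s$, with $0<s<h$. Any $C^2$ function that reproduces these data has second derivative $1-h/s$ somewhere, although $f''=1$.

Similar questions have mostly been treated one algorithm at a time [1, 3, 4, 8, 9]. The closest result to ours is the transfer theorem of Kerger, Molinaro, Jiang and Basu [7]. We take from them the idea of giving a black-box algorithm exact information about a modified objective. They treat convex functions, a first-order oracle of fixed accuracy $\eta$, and a fixed number $T$ of requests. Their objective changes by $O(\eta T)$, and the Lipschitz constant of its gradient grows by a factor of order $\sqrt{nT}$. They do not control the Hessian or preserve the minimizer, so asymptotic rates are outside their scope.

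Our starting point is that (1.1) has the form of Whitney's compatibility condition [13]: a gradient error of the order of the squared distance to the other data points can be absorbed into a function with Lipschitz Hessian. Whitney's theorem and its algorithmic versions [6] take all the data at once. Here each answer must be given before the next point is known. That point may be far closer than any interval used so far, and recomputing all earlier differences could cost $k$ gradients at the $k$th request.

We show that, for objectives with globally Lipschitz derivatives and exact values, this problem can be solved for every algorithm and every finite order of smoothness at essentially one difference gradient per request. The main device is to take differences at substitute points. They come from a finite set, but they reveal nearly the same information as the requested points, however closely those are spaced.

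Section 2 describes the procedure. Section 3 proves the main result, Theorem 3.4. Section 4 gives the explicit version for Lipschitz Hessians and the lower bounds. Section 5 applies the theory to trust-region and quasi-Newton algorithms.

## 2. The derivative-free procedure

Fix integers $n\ge1$, $p\ge1$ and $m\ge\max(p,2)$, and a number $L\ge1$. Let $\mathcal F(m,L)$ be the set of $f\in C^m(\mathbb R^n)$ for which $Df,\dots,D^mf$ are Lipschitz continuous with constant $L$. Convexity is not assumed. Vector norms are Euclidean, derivatives carry the subordinate norms, and balls $B(x,R)$ are closed. We write $g$ and $G$ for the gradient and Hessian of $f$, and put

$$\rho(x)=\min(1,\|g(x)\|),\qquad J_xf=(f(x),Df(x),\dots,D^pf(x)),\qquad N_p=\binom{n+p}{p}.$$

A *request* at $x$ asks for the jet $J_xf$. The main case is $p=1$, where $N_1=n+1$. The procedure uses only past and present requests, so it does not matter whether these are chosen adaptively. We count function values and do not count arithmetic.

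A *probe* at $x$ with interval $h\le1$ evaluates $f$ at the $N_p$ points $x+h\alpha$, where $\alpha\in\mathbb N_0^n$ and $\sum_l\alpha_l\le p$. It returns the jet at $x$ of the interpolating polynomial of degree at most $p$. By Taylor's theorem, each component has error at most $C_0Lh$, where $C_0=C_0(n,p)$. We denote the gradient component by $\bar g$. For $p=1$ it is the forward-difference gradient.

For a ball $U$ of radius $R$ and a finite set $A\subset U$, define

$$\|\phi\|_U=\max\Big\{\max_{0\le j\le m}R^j\sup_U\|D^j\phi\|,\ \ R^{m+1}\operatorname{Lip}_U(D^m\phi)\Big\},$$

$$|\phi|_{U,A}=\min\{\|\phi'\|_U:\ J_y\phi'=J_y\phi\ \text{ for all }y\in A\}.$$

The minimum exists by the Arzelà–Ascoli theorem. The seminorm $|\phi|_{U,A}$ depends only on the jets of $\phi$ on $A$. Both quantities are invariant under translation and dilation, and neither increases when $U$ or $A$ is made smaller.

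The parameters are an integer $N\ge2$, thresholds $1\ge t_1>t_2>\cdots\to0$, and numbers $\Lambda,\tau$ with

$$\Lambda=4^{N+3},\qquad 0<\tau\le\frac1{6N\Lambda L}.\tag{2.1}$$

The intervals $h_i$ are specified later. They always satisfy

$$\|\bar g-g\|\le t_i/3\quad\text{for a probe with interval }h_i.\tag{2.2}$$

The function $r(x)=\tau\rho(x)$ is used in the analysis. Its Lipschitz constant is at most $\tau L$.

The procedure maintains a level $i$, initially $1$, and two collections.

- A *cluster* $S$ is a list of requests, called its members, with repetitions counted separately. It has a centre $z_S$, a scale $r_S$, and a ball $U_S=B(z_S,R_S)$, where $R_S=N\Lambda r_S$. It is *open* until it has $N$ members and is then *closed*.
- *Patches* are numbered in order of creation. Patch $j$ has a centre $c_j$, a scale $s_j$, a ball $U_j=B(c_j,2s_j)$, and a function $\pi_j$ on $U_j$.

Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,3/2)$. Put

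$$\chi_j(y)=\chi\Big(\frac{y-c_j}{s_j}\Big),\qquad w_j=\chi_j\prod_{l<j}(1-\chi_l).$$

A request at $x$ is handled as follows. All arbitrary choices are made by fixed rules.

**Step 1.** Among the members of open clusters, find one nearest to $x$, say $x'\in S$. If $\|x-x'\|\le\Lambda r_S$, add $x$ to $S$.

Otherwise, or if no cluster is open, probe at $x$ with interval $h_i$. While $\|\bar g\|<t_i$, increase $i$ by one and probe again. Then start a cluster $S$ of level $i$ with first member $x$, and set

$$z_S=x,\qquad r_S=\tau\min(1,\|\bar g\|).$$

**Step 2.** For the cluster $S$ containing $x$, construct a polynomial $P_S$ such that

$$|P_S-f|_{U_S,S}\le C_1LR_S^{m+1}\quad\text{if $S$ is open},\tag{2.3}$$

$$\|P_S-f\|_{U_S}\le C_1LR_S^{m+1}\quad\text{if $S$ is now closed}.\tag{2.4}$$

Here $C_1$ is a fixed constant. Two ways of doing this are given in Sections 3 and 4.

**Step 3.** If $\|x-c_j\|>s_j$ for every existing patch, create a patch with centre $x$ and scale $r_S$. *Register* $x$ with every patch whose ball contains it.

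Update each such patch $j$, unless it has been *frozen*. Let $A$ be the set of requests registered with it earlier.

- If some request in $A\cup\{x\}$ belongs to a closed cluster, let $S'$ be such a cluster, and freeze the patch after this update.
- Otherwise let $S'=S$.

Replace $\pi_j$ by $P_{S'}+\phi$, where $\phi$ has least norm $\|\phi\|_{U_j}$ subject to

$$J_y\phi=J_y(\pi_j-P_{S'})\quad\text{for all }y\in A.\tag{2.5}$$

For a new patch, $A$ is empty and $\phi=0$.

**Step 4.** Return the jet at $x$ of $\sum_jw_j\pi_j$, the sum being over the patches whose balls contain $x$.

By (2.2), the loop in Step 1 ends if and only if $g(x)\ne0$. A failed test at level $i$ implies $\|g(x)\|<4t_i/3$, and each level fails at most once. Hence the number of failed probes during the first $k$ requests is at most

$$\nu_k=\#\Big\{i:\ t_i>\tfrac12\min_{l\le k}\rho(x^l)\Big\}.\tag{2.6}$$

A successful test gives $\frac23r_S\le r(z_S)\le\frac43r_S$. By (2.1), $r$ differs from $r(z_S)$ by at most $r_S/6$ on $U_S$. Therefore

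$$\tfrac12r_S\le r(y)\le2r_S\qquad(y\in U_S).\tag{2.7}$$

Also $r_S\ge\tau t_i$ for a cluster of level $i$, and $R_S\le1$. Every member lies within $(N-1)\Lambda r_S$ of $z_S$, so

$$B(y,\Lambda r_S)\subset U_S\qquad(y\in S).\tag{2.8}$$

## 3. Exactness of the answers

We first show that a patch never has to combine information from two open clusters.

**Lemma 3.1.** *The following statements hold.*

(i) *On $U_j$ we have $s_j/2\le r\le2s_j$. No point lies in more than $17^n$ of the balls $U_j$.*

(ii) *If a member of $S'$ lies in $U_j$, then $s_j/4\le r_{S'}\le4s_j$ and $U_j\subset U_{S'}$.*

(iii) *In the second case of Step 3, every request in $A\cup\{x\}$ belongs to $S$.*

*Proof.* By (2.8), $U_j$ lies in the ball of the cluster containing $c_j$. The bounds on $r$ therefore follow from (2.7). The centres of the patches containing a point $y$ are within $4r(y)$ of $y$ and are more than $r(y)/2$ apart. Comparing volumes proves (i).

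Let $y\in S'\cap U_j$. Then (i) and (2.7) give the bounds on $r_{S'}$, and

$$U_j\subset B(y,4s_j)\subset B(y,16r_{S'})\subset U_{S'}.$$

This proves (ii).

For (iii), let $x$ be the $a$th member of $S$ and $y$ the $b$th member of $S'\ne S$. Suppose that neither cluster was already closed when the later of the two requests arrived. We claim that

$$\|x-y\|\ge2^{-(a+b+1)}\Lambda\min(r_S,r_{S'}).\tag{3.1}$$

We use induction on $a+b$. By symmetry we may assume that $x$ arrived later. Let $x'$ be the nearest member found for $x$ in Step 1, so that $\|x-x'\|\le\|x-y\|$.

If $a=1$, then $x$ did not join the cluster $S''$ of $x'$. Hence

$$\|x-x'\|>\Lambda r_{S''}\ge\tfrac12\Lambda r(x')\ge\tfrac12\Lambda\big(r(x)-\tau L\|x-x'\|\big).$$

Since $\Lambda\tau L\le2$, this gives $\|x-x'\|\ge\Lambda r(x)/4\ge\Lambda r_S/8$, and (3.1) follows.

If $a>1$, then $x'$ is an earlier member of $S$, and $\|x'-y\|\le2\|x-y\|$. The induction hypothesis for $x'$ and $y$ again gives (3.1).

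Since $a,b\le N$, the right side of (3.1) is at least $32\min(r_S,r_{S'})$. If both points lay in $U_j$, this would be at least $8s_j$ by (ii). But $U_j$ has diameter $4s_j$. This proves (iii). ∎

**Theorem 3.2.** *Let $f\in\mathcal F(m,L)$, and let $x^1,x^2,\dots$ be a finite or infinite sequence of nonstationary requests. Suppose that (2.2)–(2.4) hold. Then there is a function $\tilde f\in C^m(\mathbb R^n)$ such that the answer to each request is $J_{x^k}\tilde f$, and*

$$\|D^j(\tilde f-f)(x)\|\le CL\,(\tau\rho(x))^{m+1-j}\qquad(0\le j\le m,\ x\in\mathbb R^n),\tag{3.2}$$

$$\operatorname{Lip}\big(D^m(\tilde f-f)\big)\le CL.\tag{3.3}$$

*The constant $C$ depends only on $n,m,N$ and $C_1$.*

*Proof.* Fix a patch $j$ and put $\delta_j=C_1L(4N\Lambda s_j)^{m+1}$. By Lemma 3.1(ii) and (iii), the polynomial used at any update satisfies

$$|P_{S'}-f|_{U_j,A\cup\{x\}}\le\delta_j.$$

At the freezing update it satisfies the stronger bound $\|P_{S'}-f\|_{U_j}\le\delta_j$.

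We claim that after the $\ell$th update

$$|\pi_j-f|_{U_j,A\cup\{x\}}\le(2\ell-1)\delta_j.\tag{3.4}$$

This holds for $\ell=1$, since then $\phi=0$. For $\ell>1$, the definition of $\phi$ and the previous case give

$$\|\phi\|_{U_j}\le|\pi_j^{\rm old}-f|_{U_j,A}+|P_{S'}-f|_{U_j,A}\le(2\ell-2)\delta_j.$$

The triangle inequality proves (3.4). At the freezing update, the same argument gives $\|\pi_j-f\|_{U_j}\le(2\ell-1)\delta_j$.

As long as the patch is not frozen, all its registered requests belong to one open cluster. There are therefore at most $N$ updates in all. From now on $\pi_j$ denotes the function after its last update. By (2.5), its jet at a registered request is the one that was used in answering that request.

If the patch is eventually frozen, let $e_j=\pi_j-f$. Otherwise let $e_j$ be a function of least norm having the jets of $\pi_j-f$ at the finitely many registered requests. In both cases,

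$$\|e_j\|_{U_j}\le2N\delta_j,\qquad J_ye_j=J_y(\pi_j-f)\quad\text{for every registered }y.\tag{3.5}$$

Define

$$\tilde f=f+\sum_jw_je_j,$$

where each term is extended by zero outside $U_j$.

Near any point of $U_j$, at most $17^n$ factors of $w_j$ are nonconstant. Their scales lie in $[s_j/4,4s_j]$, by Lemma 3.1(i). Hence $\|D^lw_j\|\le Cs_j^{-l}$ for $l\le m+1$. Leibniz's rule and (3.5) now give

$$\|D^l(w_je_j)\|\le CLs_j^{m+1-l}\quad(l\le m),\qquad \operatorname{Lip}\big(D^m(w_je_j)\big)\le CL.$$

At most $17^n$ terms contribute at one point, and each of them has $s_j\le2r$ there. At most $2\cdot17^n$ terms contribute to a difference between two points. Thus all partial sums satisfy (3.2) and (3.3), with a larger $C$.

At each point, the partial sums and their derivatives are eventually constant. By equicontinuity they converge locally uniformly. So $\tilde f\in C^m$, it satisfies (3.2) and (3.3), and the series may be differentiated term by term.

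It remains to check the answers. After Step 3, a request $x$ lies in $B(c_l,s_l)$ for some existing patch $l$. The function $1-\chi_l$ and all its derivatives vanish at $x$. Therefore $J_xw_j=0$ for every $j>l$, including patches created later. Moreover,

$$\sum_{j\le l}w_j=1-\prod_{j\le l}(1-\chi_j)$$

has the jet of the constant $1$ at $x$. The request is registered with every patch $j\le l$ whose ball contains it. By (3.5),

$$J_x\tilde f=J_x\Big(f+\sum_{j\le l}w_j(\pi_j-f)\Big)=J_x\sum_{j\le l}w_j\pi_j .$$

This is the answer given in Step 4. ∎

We must now carry out Step 2 with one probe for each member. Probing at the members themselves does not work, because their mutual distances have no lower bound when the first interval is chosen.

The next lemma supplies substitutes. Its proof adapts the classification of game positions into finitely many types, which is familiar from model theory [5]. Write $\mathbb B=B(0,1)$, and let $\mathcal P_m$ be the space of polynomials of degree at most $m$.

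**Lemma 3.3.** *For every $N$ and every $\sigma>0$, there are a finite set $V\subset\mathbb B$ and a rule with the following property. Given $y_1=0,y_2,\dots,y_N\in\mathbb B$ one at a time, the rule chooses $v_1=0,v_2,\dots,v_N\in V$, with $v_a$ depending only on $y_1,\dots,y_a$, such that*

$$\Big|\,|Q|_{\mathbb B,\{y_1,\dots,y_a\}}-|Q|_{\mathbb B,\{v_1,\dots,v_a\}}\Big|\le\sigma\|Q\|_{\mathbb B}\qquad(Q\in\mathcal P_m,\ a\le N).\tag{3.6}$$

*Proof.* Every finite list $Y$ in $\mathbb B$ defines a seminorm $Q\mapsto|Q|_{\mathbb B,Y}$ on $\mathcal P_m$, dominated by $\|Q\|_{\mathbb B}$. On the compact unit sphere of $\mathcal P_m$, these seminorms are uniformly bounded and have Lipschitz constant $1$. They therefore form a totally bounded family. So we can colour the lists with finitely many colours in such a way that any two lists of the same colour satisfy (3.6).

Define the *type* of a list by backward induction on its length. The type of a list of length $N$ is its colour. The type of a shorter list $Y$ is the pair

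$$\big(\text{colour of }Y,\ \ \{\text{type of }(Y,y):y\in\mathbb B\}\big).$$

There are finitely many types of each length.

Build a tree of lists, with root $(0)$. For each node $W$ of length less than $N$, and each type that occurs among the extensions $(W,v)$, choose one extension of that type as a child of $W$. The tree is finite. Let $V$ be the set of all points that occur in it.

The rule follows a branch of this tree, keeping the current node $W$ of the same type as the current list $Y$. Initially both lists are $(0)$. When $y$ arrives, the type of $(Y,y)$ also occurs among the extensions of $W$, because $Y$ and $W$ have the same type. The rule moves to the child of that type. Lists of the same type have the same colour, which proves (3.6). ∎

**Theorem 3.4.** *Let $q\ge1$ be an integer and put $N=q\binom{n+m}{m}$. Let $\tau$ satisfy (2.1), and let the thresholds $t_i$ be arbitrary. The intervals $h_i$ and Step 2 can be chosen, independently of $f$ and of the requests, so that the following holds.*

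*For every $f\in\mathcal F(m,L)$ with exact values, and every finite or infinite sequence of nonstationary requests:*

(i) *the answers are the exact jets of one function $\tilde f$ satisfying (3.2) and (3.3), with $C=C(n,m,q)$;*

(ii) *the first $k$ requests use at most $N_p(k+\nu_k)+k/q$ function values, where $\nu_k$ is given by (2.6).*

*Proof.* For each level $i$, put

$$\eta_i=L(N\Lambda\tau t_i)^{m+1}.$$

Take the set $V_i$ and the rule of Lemma 3.3 with $\sigma=\eta_i/(6L)$. Since $V_i$ is finite, there is a number $K_i$ with the following property: any jets prescribed on a subset of $V_i$, with components of norm at most $e$, are those of a function $\xi$ with $\|\xi\|_{\mathbb B}\le K_ie$. Choose $h_i\le1$ so that

$$C_0Lh_i\le\min(t_i/3,\ \eta_i/K_i).\tag{3.7}$$

Then (2.2) holds.

Consider a cluster of level $i$, with centre $z$ and radius $R$. Put $\eta=LR^{m+1}$, so that $\eta\ge\eta_i$. Let $\bar g$ be the gradient from its successful first probe, and define

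$$F(y)=f(z+Ry)-f(z)-R\,\bar g^Ty\qquad(y\in\mathbb B).$$

We have $F(0)=0$, $\|DF(0)\|\le1$ and $R\le1\le L$. It follows that $\|F\|_{\mathbb B}\le2L$. The Taylor polynomial $T\in\mathcal P_m$ of $F$ at $0$ satisfies

$$\|F-T\|_{\mathbb B}\le\eta,\qquad \|T\|_{\mathbb B}\le3L.\tag{3.8}$$

Write the members of the cluster as $z+Ry_a$. When the $a$th member arrives, obtain $v_a$ from the rule and probe at $z+Rv_a$ with interval $h_i$. No new probe is needed if this cluster has already probed that point. In particular, Step 1 has made the probe for $a=1$.

Let $Y=\{y_1,\dots,y_a\}$ and $W=\{v_1,\dots,v_a\}$. By (3.7), the measured jets of $F$ on $W$ are the exact jets of $F+\xi$, for some $\xi$ with $\|\xi\|_{\mathbb B}\le\eta$. Hence $|Q-F-\xi|_{\mathbb B,W}$ is determined by $Q$ and the measurements. Choose $Q$ to minimize it over the compact set

$$\{Q\in\mathcal P_m:\|Q\|_{\mathbb B}\le3L\}.$$

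By (3.8), the polynomial $T$ is feasible and gives a value at most $2\eta$. Thus $|Q-T|_{\mathbb B,W}\le4\eta$. Lemma 3.3 and (3.8) then give

$$|Q-T|_{\mathbb B,Y}\le4\eta+6L\sigma\le5\eta,\qquad |Q-F|_{\mathbb B,Y}\le6\eta.$$

Restoring the affine term and the original variables yields a polynomial $P_S$ satisfying (2.3).

To obtain (2.4), fix $\binom{n+m}{m}$ points of $\mathbb B$ on which interpolation by $\mathcal P_m$ is unique, and let $I$ be the interpolation operator. At every $q$th member of the cluster, evaluate $F$ at one more of these points. When the cluster closes, $IF$ is known. Since $IT=T$,

$$\|IF-F\|_{\mathbb B}\le\|I(F-T)\|_{\mathbb B}+\|F-T\|_{\mathbb B}\le C(n,m)\,\eta .$$

Taking $P_S$ from $IF$ gives (2.4). Theorem 3.2 now proves (i).

Each request uses at most one probe, apart from the $\nu_k$ failed probes of Step 1. The interpolation points add at most $k/q$ values. This proves (ii). ∎

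The thresholds may decrease as fast as we please. Take, for example, $t_1=1/2$ and $t_{i+1}=2^{-1/t_i}$. If $\|g(x^k)\|\ge\exp(-\theta^k)$ for some $\theta>1$ and all large $k$, then $\nu_k=O(\log^*k)$, where $\log^*$ is the iterated logarithm.

## 4. Lipschitz Hessians and the number of function values

The proof of Lemma 3.3 gives no usable bound on $h_i$. In the classical case $p=1$, $m=2$, orthonormal directions serve as substitutes, and the intervals can be given explicitly.

**Theorem 4.1.** *Let $p=1$, $m=2$ and $N=n+1$. Let $\tau$ satisfy (2.1), and put $h_i=(\tau t_i)^2$. Step 2 can be carried out so that, for every $f\in\mathcal F(2,L)$ and every sequence of nonstationary requests:*

(i) *the conclusion of Theorem 3.2 holds with $C=C(n)$;*

(ii) *the first $k$ requests use at most $(n+1)(k+\nu_k)$ function values.*

*Both statements remain true if each value in a probe with interval $h$ has an arbitrary error of size at most $Lh^2/4$.*

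*Proof.* Including these errors, a probe satisfies $\|\bar g-g\|\le\sqrt nLh$. Together with (2.1), this gives (2.2). In a cluster with centre $z$ and radius $R$, we have $h_i\le r_S^2\le R^2/n$. Its probes therefore have gradient errors at most $LR^2$ and value errors at most $LR^3$.

With $\ell+1$ members, the cluster keeps orthonormal vectors $u_1,\dots,u_\ell$ such that all members lie in

$$E=z+\operatorname{span}(u_1,\dots,u_\ell).$$

Each new member adds one vector, obtained by Gram–Schmidt orthogonalization. If the member already lies in $E$, any further orthonormal vector is taken. For each new vector $u_a$, probe at $z+Ru_a$ and put

$$\gamma_a=\frac{\bar g(z+Ru_a)-\bar g(z)}{R}.$$

Then $\|\gamma_a-G(z)u_a\|\le LR/2+2LR\le3LR$.

Complete the vectors to an orthonormal basis. Define a symmetric matrix $H$ by

$$u_b^THu_a=u_b^T\gamma_a\qquad(a\le\ell,\ b\ge a),$$

and let the block with $a,b>\ell$ be zero. Let $P_S$ be the quadratic with Hessian $H$ and with the measured value and gradient at $z$.

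For the analysis, form $H'$ by replacing the zero block with the corresponding block of $G(z)$. Let $P'$ be the resulting quadratic. Since $H'u_a=Hu_a$ for $a\le\ell$, the functions $P'$ and $P_S$ have the same values and gradients on $E$. In the Frobenius norm,

$$\|H'-G(z)\|_F\le3\sqrt{2n}\,LR.$$

Comparison with the Taylor polynomial of $f$ at $z$ gives

$$\|P'-f\|_{U_S}\le8\sqrt n\,LR^3.$$

This proves (2.3). When the cluster closes, we have $\ell=n$ and $P'=P_S$, which proves (2.4).

Theorem 3.2 now gives (i). Each request uses one probe apart from failures, which gives (ii). ∎

In this version Step 3 reduces to linear least squares. One may restrict $\phi$ to quadratics and minimize the Euclidean norm of their coefficients in the variable $(y-c_j)/s_j$. To see this, let $T_j$ be the quadratic Taylor polynomial of $f$ at $c_j$. Run the induction (3.4) in the space of quadratics, with $T_j$ in place of $f$, using $\|P'-T_j\|_{U_j}\le CLs_j^3$. Adding $T_j-f$ to the resulting quadratic gives a function $e_j$ as in (3.5), with a different constant.

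If a request starts a cluster and lies in no earlier patch, this version returns the ordinary forward-difference gradient. Corrections are made only when requests crowd together.

The next theorem shows that neither of the two main terms in the cost can be dropped. When $\tau$ is small, (3.2) implies both of its accuracy hypotheses.

**Theorem 4.2.** *Consider any deterministic procedure that answers nonstationary requests for all $f\in\mathcal F(m,L)$ from function values.*

(i) *There is $c=c(n,m)>0$ with the following property. If every component of every answer has error at most $cL$, then there are an objective and an infinite sequence of requests each of which costs at least $N_p$ values.*

(ii) *If every reported gradient has error at most $\frac12\|g(x)\|$, then the cost of the first request has no bound independent of $f$.*

*Proof.* (i) Measure a jet by the largest norm of its components. Choose $c<1/2$ so small that $2cL\chi Q\in\mathcal F(m,L)$ for every polynomial $Q$ of degree at most $p$ with $\|J_0Q\|=1$.

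Let $f_0$ be linear, with gradient of norm $L$. Place each request $x$ at distance more than $2$ from all earlier requests and evaluation points. Suppose that it is answered with fewer than $N_p$ new values. Then there is such a polynomial $Q$ for which $Q(\cdot-x)$ vanishes at all the new evaluation points.

The two functions

$$f_0\pm2cL\,(\chi Q)(\cdot-x)$$

belong to $\mathcal F(m,L)$ and are nonstationary at the requests. They give the same values throughout, so they receive the same answer. Their jets at $x$ differ by $4cL$, a contradiction.

(ii) Suppose that $K$ values always suffice for a first request at $0$. Consider the first $K$ points, or fewer if the procedure stops, that are evaluated when all returned values are zero. There is a smooth, compactly supported $\phi\in\mathcal F(m,L)$ that vanishes at these points and has $\nabla\phi(0)\ne0$. The functions $\phi$ and $-\phi$ receive the same answer. But no vector is within $\frac12\|\nabla\phi(0)\|$ of both $\nabla\phi(0)$ and $-\nabla\phi(0)$. ∎

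## 5. Application

Let $\mathcal A$ be any deterministic algorithm that has access to its objective only through requests. It may keep any amount of memory, and it need not depend continuously on the answers. Its *derivative-free version* is obtained by answering the requests with the procedure of Theorem 3.4 or Theorem 4.1.

**Theorem 5.1.** *Let $f\in\mathcal F(m,L)$ and $0<\varepsilon\le1/2$. Let $\tau$ satisfy (2.1) and $CL\tau\le\varepsilon$. Then either the derivative-free version of $\mathcal A$ reaches a request at a stationary point of $f$, or its entire run coincides with the run of $\mathcal A$, with exact derivatives, on a function $\tilde f$ such that:*

(i) *$\|D^j(\tilde f-f)\|\le\varepsilon$ on $\mathbb R^n$ for $0\le j\le m$, and $\tilde f\in\mathcal F(m,(C+1)L)$;*

(ii) *$\|\nabla\tilde f(x)-g(x)\|\le\varepsilon\|g(x)\|$ for all $x$;*

(iii) *$\tilde f$ and $f$ have the same stationary points, and their values and derivatives up to order $m$ agree there.*

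*Proof.* If no request is stationary, Theorem 3.4 or Theorem 4.1 provides $\tilde f$. Since $\mathcal A$ is deterministic, induction on the requests shows that the two runs coincide, including all internal quantities.

By (3.2), $\|D^j(\tilde f-f)\|\le\varepsilon\rho^{m+1-j}$. Together with (3.3), this gives (i) and (ii). Statement (ii) shows that the stationary points agree, and $\rho$ vanishes at them. This gives (iii). ∎

Thus $\tilde f$ inherits boundedness below, boundedness of all level sets, and the nondegeneracy of each minimizer. It also inherits $G\succeq\mu I$, with $\mu-\varepsilon$ in place of $\mu$. In the other direction, the following conclusions hold for $f$ whenever they hold for $\tilde f$:

- convergence of the gradients to zero;
- convergence of the iterates to a stationary point, with any given rate;
- convergence of the algorithm's matrices to the Hessian at that point.

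We give three instances. The first is the problem of [12].

Powell [10] studies a class of trust-region algorithms with exact gradients. He proves that $\liminf\|g(x^k)\|=0$ when the objective is bounded below and its gradient is uniformly continuous. If the Hessian is Lipschitz continuous, the symmetric Broyden update is admissible in this class. With that update, convergence to a point with positive definite Hessian is Q-superlinear.

**Corollary 5.2.** *Let $f\in\mathcal F(2,L)$ be bounded below. Apply Theorem 5.1, with the procedure of Theorem 4.1, to an algorithm of Powell's class that uses the symmetric Broyden update. Unless a stationary point is requested, the iterates satisfy $\liminf\|g(x^k)\|=0$ from every starting point. If they converge to $x^*$ and $G(x^*)$ is positive definite, the convergence is Q-superlinear.*

*Proof.* The function $\tilde f$ satisfies Powell's hypotheses. Its gradient norm is within a factor $2$ of $\|g\|$, so the first conclusion passes to $f$. If $x^k\to x^*$, then $x^*$ is stationary, and the two Hessians agree there. ∎

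Some restriction on the first interval is needed for such a statement, although [12] allows it to be arbitrary. Take $f(x)=x^2/2$, $x^1=-1$, $h^1=4$ and model Hessians equal to $1$. The difference gradient is $+1$, while the true gradient is $-1$. Every step is rejected, the interval is never changed, and the difference gradient remains $1$. Theorem 3.1 of [12] therefore fails as stated.

The second instance concerns line-search methods. Consider BFGS, or another fixed member of the convex Broyden class other than DFP. Use a Wolfe line search that tries the unit step first, has sufficient-decrease parameter below $1/2$, and terminates finitely on smooth, uniformly convex functions. On a uniformly convex objective with bounded, Lipschitz Hessian, these methods converge Q-superlinearly from every starting point and every positive definite initial matrix. The unit step is eventually accepted [2, 11].

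**Corollary 5.3.** *Let $f\in\mathcal F(2,L)$ satisfy $G\succeq\mu I$, and take $\varepsilon<\mu$ in Theorem 5.1. The derivative-free version of each of these methods, with the procedure of Theorem 4.1, either requests the minimizer of $f$ or converges to it Q-superlinearly. In the latter case, every line search terminates and every update is positive definite. Each sufficiently late iteration costs $n+1$ values, apart from the failed probes counted by $\nu_k$.*

*Proof.* The function $\tilde f$ satisfies the hypotheses just quoted and has the same minimizer as $f$. ∎

With one more derivative, worst-case bounds carry over with almost unchanged constants.

**Corollary 5.4.** *Let $0<\delta\le1$. Suppose that a deterministic first-order algorithm, given $L_1,L_2,\Delta$, finds a point with gradient norm at most $\delta$ among its first $K(L_1,L_2,\Delta)$ requests. Assume this holds whenever the gradient and Hessian have Lipschitz constants $L_1$ and $L_2$, and the initial optimality gap is at most $\Delta$.*

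*If $f\in\mathcal F(3,L)$ has these constants, then for every $q\ge1$ and $0<\varepsilon\le1/2$, a point with $\|g\|\le2\delta$ is reached using at most*

$$(n+1+1/q)\,K(L_1+\varepsilon,\ L_2+\varepsilon,\ \Delta+2\varepsilon)$$

*exact function values.*

*Proof.* Run the algorithm with the enlarged constants. Use Theorem 3.4 with $p=1$, $m=3$ and $t_1=\delta$, and choose $\tau$ as in Theorem 5.1. If a test in Step 1 fails, stop: the requested point has $\|g\|<4\delta/3$. Otherwise the run is exact for a function $\tilde f$ that has the enlarged constants, by Theorem 5.1(i). Part (ii) of that theorem gives the conclusion. ∎

Taking $p=2$ treats Newton-type algorithms in the same way, with $(n+1)(n+2)/2$ values for each probe.

The results have the following limits. A bound $L$ must be known, and our constant $C$ grows rapidly with $n$. A request for a value alone is charged as a full request. Convexity without a positive modulus need not be preserved, nor need analyticity. Finally, $\tilde f$ depends on the run, so statements about almost every starting point, or about expectations for randomized algorithms, do not transfer automatically.
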